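# Naiveté and the Discovery of Weak Regularities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Is a person who understands the gaps in his own memory more likely to find a faint pattern? I study this question in the discrete-attention version of Schwartzstein's (2014) model. An agent predicts a binary outcome from a variable $x$, which he always records and is sure matters, and a variable $z$, which he records only while he thinks it likely enough to matter. He starts out attentive but uncertain. Let $d$ be the relative entropy gained by using $z$, and let $k$ be the number of parameters that $z$ adds. I let $d\to0$ along a fixed direction, with interior success probabilities. A sophisticated agent, who treats unrecorded values of $z$ correctly, settles on attending to $z$ with probability $\exp\{-(k/16+o(1))\log^2(1/d)\}$. A naive agent, who treats "unrecorded" as one more value of $z$, does so with probability of exact order $d^{k/2}$. Any positive prior weight on the naive view gives the same order. The naive agent's advantage comes from spurious evidence that outcomes are different when he is not looking. (JEL: C11, D83, D91)

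## 1. Introduction

Finding a weak regularity takes a long stretch of attention that seems to be getting nowhere. A manager may suspect that humidity affects defect rates, or a patient that coffee brings on headaches. Each starts to keep track. If the effect is real but small, the first several hundred observations will suggest that there is no effect, and it will seem sensible to stop. Who keeps looking long enough to find out?

Schwartzstein (2014) provides a model in which this can be asked. His agent records a variable $z$ only while his posterior probability that $z$ matters exceeds a cutoff. A *naive* agent files the other periods under a separate value of $z$. A *sophisticated* agent understands that they are a mixture of the ordinary values. Schwartzstein determines the naive agent's chance of settling on attention at two extremes: it is zero when the prior is below the cutoff, and it tends to one as the prior tends to one. In this paper I ask what happens in between, and whether naiveté helps or hurts.

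For weak regularities, naiveté helps, by a factor that outgrows every power of the inverse effect size. The reason is that the two agents' lucky streaks wear off differently. A fluke among recorded observations keeps an agent attentive, which brings in more recorded observations, which dilute the fluke. A fluke among unrecorded observations also makes the naive agent attentive, since he reads it as a sign that $z$ matters. But paying attention stops the flow of unrecorded observations, so this fluke is preserved. The sophisticated agent must be lucky again at every doubling of his sample, while the naive agent's luck accumulates.

Section 2 describes the model. Throughout, the agent is initially attentive and is sure that the always-recorded variable matters, and the effect of $z$ shrinks to zero around interior success probabilities. Section 3 gives the two discovery probabilities and describes what discoverers have seen. A sophisticated discoverer has seen a greatly exaggerated effect. A naive discoverer has seen ordinary data, which at one stage pointed strongly against the truth. Section 4 discusses related work and Section 5 concludes. The Appendix contains all proofs.

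## 2. Model

### 2.1. Setup

In each period, covariates $(x,z)$ are drawn independently from a known, strictly positive distribution $g$ on a finite set $X\times Z$, where $|Z|\ge2$. An outcome $y\in\{0,1\}$ then equals 1 with unknown probability $\theta_0(x,z)$.

With prior probability $\pi_Z$ the agent thinks that each cell $(x,z)$ has its own success probability. Otherwise he thinks that there is one success probability for each $x$. In the notation of the original model, $\pi_X=1$. Under either view the parameters are independent, with a density $\psi$ that is continuous and strictly positive on $[0,1]$.

The agent always encodes $x$ and $y$. He encodes $z$ if and only if his start-of-period posterior that $z$ matters exceeds a constant $b$. I call a period in which he does not encode $z$ a *lapse*.

**Assumption 1.** The agent is initially attentive but uncertain: $0<b<\pi_Z<1$.

**Assumption 2.** The regularity is weak: $\theta_0(x,z)=p_x+\epsilon h(x,z)$, where $p_x\in(0,1)$ and $h$ are fixed and $\epsilon\downarrow0$. With $\sigma_x^2=p_x(1-p_x)$, the direction $h$ is normalized by
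$$\sum_z g(z|x)h(x,z)=0\ \text{ for each }x,\qquad \sum_{x,z}g(x,z)h(x,z)^2/\sigma_x^2=1.$$

Thus $p_x$ is the true success probability given $x$ alone. Schwartzstein measures the importance of $z$ by $d$, the average relative entropy of the law of $y$ given $(x,z)$ from its law given $x$. Here $d=\epsilon^2/2+O(\epsilon^3)$. Write
$$k=|X|(|Z|-1),\qquad N=\lfloor\epsilon^{-2}\rfloor\sim\frac1{2d}.$$
The effect becomes comparable to sampling noise after about $N$ attended periods.

**Definition 1.** The agent *discovers* the regularity if he settles on encoding $z$, that is, if he lapses only finitely often. Denote this event by $D$.

### 2.2. Missing Information

Attention is decided before the period's data are drawn. We may therefore generate the data from two independent tapes. The *attended tape* lists independent draws of $(x,z,y)$, and the *unattended tape* lists independent draws of $(x,y)$. Each period the agent reads the next entry of the appropriate tape. His *state* is $(n,m)$ when he has read $n$ attended and $m$ unattended entries.

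Among the attended entries, let $n_{xz}$ and $s_{xz}$ count observations and successes in cell $(x,z)$. For $\theta\in[0,1]^Z$ put
$$\ell_x(\theta)=\prod_z\theta_z^{s_{xz}}(1-\theta_z)^{n_{xz}-s_{xz}},\qquad \Psi(\theta)=\prod_z\psi(\theta_z),\qquad \bar\theta_x=\sum_zg(z|x)\theta_z.$$
For a scalar $u$, $\ell_x(u)$ means that every $\theta_z$ equals $u$. Let $\tilde\ell_x(u)$ be the Bernoulli likelihood of the $m_x$ unattended entries with covariate $x$. Integrals against $\Psi$ are over $\theta$, and integrals against $\psi$ are over $u$.

The sophisticated agent knows that the success probability in a lapse is $\bar\theta_x$. The naive agent, if $z$ matters, gives the missing value its own independent parameter. Their Bayes factors in favor of $z$ mattering are, respectively,
$$L_0(n,m)=\prod_x\frac{\int\ell_x(\theta)\tilde\ell_x(\bar\theta_x)\Psi(\theta)\,d\theta}{\int\ell_x\tilde\ell_x\psi},\qquad L_1(n,m)=\prod_x\frac{\int\ell_x\Psi\ \int\tilde\ell_x\psi}{\int\ell_x\tilde\ell_x\psi}.$$

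I also allow an agent who, conditional on $z$ mattering, puts prior weight $\omega\in[0,1]$ on the naive account. His Bayes factor is $L_\omega=\omega L_1+(1-\omega)L_0$. He attends in state $(n,m)$ if and only if
$$L_\omega(n,m)>\kappa,\qquad \kappa=\frac{b(1-\pi_Z)}{(1-b)\pi_Z}\in(0,1).$$

All types agree on the evidence in the attended data alone, $G_n=L_\omega(n,0)$. The naive agent multiplies it by a second factor:
$$L_1(n,m)=G_nH(n,m),\qquad H(n,m)=\prod_x\frac{\int\ell_x\psi\ \int\tilde\ell_x\psi}{\int\ell_x\tilde\ell_x\psi}.\tag{1}$$
This is the Bayes factor for the hypothesis that success probabilities given $x$ differ between attended and unattended periods. The hypothesis is false, so I call $H$ the *spurious evidence*.

### 2.3. Discussion of Assumptions

The cases $\omega=1$ and $\omega=0$ are the two agents of the original model. A lapse need not be permanent for either, because both go on updating from $x$ and $y$.

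The restriction $\pi_X=1$ isolates the question of whether $z$ matters. It is also one of the cases in Schwartzstein's Proposition 5. I make no claim for $\pi_X<1$, or for random cutoffs.

The results compare probabilities of discovery in the limit. They do not say how small $d$ must be for the ranking to take hold. Nor are they a welfare ranking, since a weak regularity may not repay the attention needed to find it.

## 3. The Probability of Discovery

The attended data are summarized by the random walk $T_n\in\mathbb R^{X\times Z}$ with coordinates
$$T_n(x,z)=\frac{s_{xz}-p_xn_{xz}}{\sigma_x\sqrt{g(x,z)}}.$$
Let $S_n$ be its orthogonal projection on the $k$-dimensional space of contrasts, $\{t:\sum_z\sqrt{g(x,z)}\,t(x,z)=0\text{ for all }x\}$. Both walks have drift $\epsilon v$, where $v(x,z)=h(x,z)\sqrt{g(x,z)}/\sigma_x$ is a unit vector in this space. So $S_n/n$ is the measured effect of $z$, and the true effect has length $\epsilon$.

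### 3.1. The Sophisticated Agent

**Proposition 1.** *Under Assumptions 1 and 2, with $\pi_X=1$, the sophisticated agent's probability of discovery satisfies*
$$P(D)=\exp\Big\{-\Big(\frac k{16}+o(1)\Big)\log^2\frac1d\Big\}.$$
*For every $\omega\in[0,1]$, the probability of never lapsing satisfies the same formula.*

The intuition starts from the approximation $G_n\approx n^{-k/2}\exp(|S_n|^2/2n)$. The factor $n^{-k/2}$ is the Bayesian penalty for $k$ extra parameters. To overcome it, the walk must stay at distance about $f(n)=\sqrt{kn\log n}$ from the origin until the true drift takes over, at roughly date $N$.

Lapses are of almost no help. They tell the sophisticated agent about average success probabilities, and hardly anything about contrasts. The cheapest way to stay attentive is to follow the boundary, and the logarithmic cost of doing so is
$$\frac12\int^N f'(n)^2\,dn\sim\frac k8\int^N\frac{\log n}n\,dn\sim\frac k{16}\log^2N.$$

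### 3.2. The Naive Agent

**Proposition 2.** *Under Assumptions 1 and 2, with $\pi_X=1$, fix any $\omega\in(0,1]$. There are constants $c,C>0$ such that, for all sufficiently small $\epsilon$,*
$$c\,d^{k/2}\le P(D)\le C\,d^{k/2}.$$
*Consequently, the ratio of this agent's probability of discovery to the sophisticated agent's grows faster than every power of $1/d$.*

With ordinary attended data, $G_n$ falls to about $N^{-k/2}$ before it turns upward. By (1), the naive agent gets through this trough if his spurious evidence reaches about $N^{k/2}$. Once $n$ is large, that evidence behaves like a nonnegative martingale that moves only during lapses. It reaches a high level $A$ with probability of order $1/A$.

He need not collect it all at once. Whenever $G_n$ has decayed enough to cause a lapse, a few unusual outcomes can restore his attention. The evidence that they supply is still there at the next lapse.

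The prior $\pi_Z$, the cutoff $b$ and the size of $\omega>0$ affect only the constants. The exponent depends only on the dimension $k$. In particular, dividing the always-encoded variable into more categories raises the exponent.

These results qualify a remark in Schwartzstein (2014, Section 3.1) that his comparative statics are uniform in $\theta_0$. This is true for an inattentive prior, which is the use he makes of it. The convergence of $P(D)$ to one as $\pi_Z\to1$ is not uniform, because for each $\pi_Z<1$ the probability vanishes with $d$.

### 3.3. What Discoverers Have Seen

The next result confirms that discovery typically happens in the ways just described. On $D$, let $M_N$ be the number of lapses before the $(N+1)$th attended period.

**Proposition 3.** *Suppose Assumptions 1 and 2 hold, with $\pi_X=1$.*

1. *If $\omega=0$, there is a constant $C$ such that $P\big(|S_N|^2\ge N(k\log N-C)\mid D\big)\to1$.*

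2. *If $\omega>0$, then, uniformly over events $E$ determined by the attended tape,*
$$P(E\mid D)\le C\,P(E)^{1/9}+o(1).$$

3. *If $\omega>0$, then for each $\delta>0$ there is a constant $K$ such that, for small $\epsilon$, the following hold together with probability at least $1-\delta$ conditional on $D$:*
$$|S_N|\le K\sqrt N,\qquad G_N\le Kd^{k/2},\qquad H(N,M_N)\ge \frac{d^{-k/2}}K,\qquad M_N\ge\frac{\log(1/d)}K.$$

After $N$ observations, the sophisticated discoverer's measured effect exceeds the true one by a factor of at least about $\sqrt{k\log(1/d)}$. He suffers a severe winner's curse.

For the naive discoverer, anything that is rare in an unselected sample remains rare in his recorded data. After $N$ observations those data favor the irrelevance of $z$ by odds of at least order $d^{-k/2}$. He is still looking because he has equally strong evidence for a false hypothesis, that outcomes are different when he does not look.

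## 4. Relationship to Existing Literature

The closest work is Schwartzstein (2014), which supplies the model, both treatments of missing data, and the limiting cases described in the Introduction. The comparison reported there gives the sophisticated agent an extra route to attention: he can read unexplained variation as a sign of a neglected variable, whereas a naive agent who has never attended cannot. Proposition 2 identifies a route that favors the naive agent once he has attended. To my knowledge, neither discovery probability has been computed before.

Later work asks which mistaken models survive. Gagnon-Bartsch, Rabin, and Schwartzstein (2018) study "incidental learning," in which data gathered under a wrong theory expose that theory. Here the error is not what gets exposed, and its role is to sustain attention to something else. Ba (2021) characterizes when a model persists with positive probability under a Bayes factor switching rule. My question is how large a related probability is. Banihashem et al. (2023) bound failure probabilities for myopic bandit learners and show that optimism helps. The naive agent has no built-in optimism, since he agrees exactly with the sophisticated agent until his first lapse. The idea that an error lasts when it shuts off the sampling that would correct it is the "hot stove effect" of Denrell and March (2001). In this paper the activity that gets shut off is inattention.

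The statistical ingredients are classical. The penalty $n^{-k/2}$ goes back to Jeffreys, Lindley (1957) and Schwarz (1978), and the use of mixture likelihood ratios as martingales to Ville (1939) and Robbins (1970). Sequential Bayes factor designs are known to risk stopping early in favor of a false null (Schönbrodt et al. 2017; Pawel and Held 2026). The last sentence of Proposition 1 gives the small-effect asymptotics of avoiding that error forever. The cost $\frac12\int f'^2$ of following a moving boundary is familiar for Brownian motion; see Novikov (1981) and Aurzada and Kramm (2012). I borrow that change of measure. The tape representation is standard in bandit theory.

## 5. Conclusion

In the setting studied here, a correct understanding of missing data makes an agent far less likely to discover a sufficiently weak regularity. Any positive weight on the naive account changes the probability from one that vanishes faster than every power of $d$ to one of order $d^{k/2}$. The agents who benefit reach a true conclusion because spurious evidence keeps them attentive until the real evidence arrives.

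## Appendix: Proofs

Positive constants $c,C$ may change from line to line. They may depend on the fixed primitives and on auxiliary parameters already chosen, but never on $\epsilon$, $n$ or $m$. The symbol $\asymp$ denotes equality up to such constants. Let $p_0=\min_x\min(p_x,1-p_x)$.

### A.1. Preliminaries

Ville's inequality says that a nonnegative martingale started at 1 ever reaches $A$ with probability at most $1/A$. I use two maximal forms of Hoeffding's inequality, for independent centered variables whose ranges have length at most 1. One of the first $j$ partial sums exceeds $r$ in absolute value with probability at most $2e^{-2r^2/j}$. One of the running averages from the $j$th onward does so with probability at most $2e^{-2jr^2}$.

Let $f(u)=u^s(1-u)^{j-s}$, with maximizer $\hat u$ and maximum $\hat f$. Since $\psi$ is bounded above and below, we have the following facts.

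**(F1)** $c\hat f/(j+1)\le\int f\psi\le\hat f$ and $f(u)\le\hat fe^{-2j(u-\hat u)^2}$. If $j\ge1$ and $\hat u$ lies in a fixed compact subset of $(0,1)$, then $\int f\psi\asymp\hat f/\sqrt j$. These follow from the beta integral, Pinsker's inequality and Stirling's formula.

**(F2)** For $j\ge1$, the posterior proportional to $f\psi$ gives mass at least $1/2$ to $\{|u-\hat u|\le C/\sqrt j\}$. Indeed, it is at most a constant times a beta distribution whose mean squared distance from $\hat u$ is $O(1/j)$.

**(F3)** If $t\ge\max(j,1)$, then $\int_{|u-p_x|\le t^{-1/2}}f\psi\ge cf(p_x)/\sqrt t$. Indeed, for $|\Delta|\le p_0/(2\sqrt t)$,
$$f(p_x+\Delta)f(p_x-\Delta)\ge\big(1-\tfrac1{4t}\big)^tf(p_x)^2\ge\tfrac34f(p_x)^2,$$
so $f(p_x+\Delta)+f(p_x-\Delta)\ge f(p_x)$.

Define
$$B_m=\prod_x\frac{\int\tilde\ell_x\psi}{\tilde\ell_x(p_x)},\qquad B^*=\sup_{m\ge0}B_m\ge1.$$
The process $B_m$ and each of its factors are nonnegative martingales started at 1. They are independent of the attended tape. Also $B_{m+1}\le B_m/p_0$, because the ratio is a predictive probability divided by a true probability.

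Call $n$ *regular* if $|n_{xz}-ng(x,z)|\le n^{0.6}$ and $|s_{xz}-p_xn_{xz}|\le n^{0.6}$ in every cell. For $n\le2N$, the mean of $s_{xz}-p_xn_{xz}$ is $O(\sqrt n)$. Hence
$$P(n\text{ is not regular})\le Ce^{-cn^{0.2}}\qquad(n\le2N).\tag{2}$$

### A.2. Estimates of the Bayes Factors

**Lemma 1.** *There are a constant $R$ and events $\mathcal E_n,\mathcal F_n$, determined by the unattended tape, with $P(\mathcal E_n^c)\le Ce^{-n^{0.1}}$ and $P(\mathcal F_n^c)\le Cn^{-k}$, such that the following hold for all large regular $n$.*

(a) $G_n\asymp n^{-k/2}e^{|S_n|^2/2n}$.

(b) *On $\mathcal E_n$, $L_0(n,m)\le CG_n$ for all $m$.*

(c) *$L_1(n,m)\le C(1+m/n)^{|X|/2}\,n^{-k/2}e^{|T_n|^2/2n}B_m$ for all $m$.*

(d) *On $\mathcal F_n$, if $|T_n|^2\le(k+\frac12)n\log n$, then $L_1(n,m)\le\kappa$ for all $m\ge Rn$.*

*Proof.* Fix $x$. Put $t=T_n(x,\cdot)/\sqrt n$ and $\alpha_z=(\theta_z-p_x)\sqrt{ng(x,z)}/\sigma_x$. Regularity gives $|t|\le Cn^{0.1}$. Let $\mathcal C$ be the cube $\max_z|\theta_z-p_x|\le n^{-0.35}$.

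At $p_x$, the second derivative of $\log\ell_x$ in $\theta_z$ is $-ng(x,z)/\sigma_x^2+O(n^{0.6})$. Third derivatives are $O(n)$ on $\mathcal C$. Taylor's theorem gives
$$\ell_x(\theta)\asymp\ell_x(p_x)\,e^{\langle t,\alpha\rangle-|\alpha|^2/2}\qquad(\theta\in\mathcal C).\tag{3}$$
The gradient at $p_x$ is $O(n^{0.6})$, and the second derivative in $\theta_z$ is at most $-n_{xz}$ everywhere. Therefore
$$\ell_x(\theta)\le\ell_x(p_x)\,e^{-cn^{0.3}}\qquad(\theta\notin\mathcal C).\tag{4}$$

Use $\parallel$ and $\perp$ for components along and orthogonal to $(\sqrt{g(x,z)})_z$. The cube contains the ball $|\alpha|\le cn^{0.15}$, so Gaussian integration yields
$$\int\ell_x\Psi\asymp\ell_x(p_x)\,n^{-|Z|/2}e^{|t|^2/2},\qquad \int\ell_x\psi\asymp\ell_x(p_x)\,n^{-1/2}e^{|t^\parallel|^2/2}.\tag{5}$$
Taking the ratio and multiplying over $x$ proves (a). For (c), combine the first estimate in (5) with (F3) applied to $\ell_x\tilde\ell_x$, which involves at most $n+m$ observations.

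For (b), write $\theta=u\mathbf 1+w$ with $u=\bar\theta_x$. Then $u$ determines $\alpha^\parallel$ and $w$ determines $\alpha^\perp$. If $\theta\in\mathcal C$, then $u\mathbf 1\in\mathcal C$, so (3) gives
$$\ell_x(\theta)\le C\ell_x(u)\,e^{\langle t^\perp,\alpha^\perp\rangle-|\alpha^\perp|^2/2}.$$
Integrate first over $w$ and then over $u$. The cube contributes at most $Cn^{-(|Z|-1)/2}e^{|t^\perp|^2/2}$ to the $x$th factor of $L_0$, whatever the unattended data are.

It remains to bound the contribution from outside the cube. Let $\nu_{x,m}$ be the posterior proportional to $\tilde\ell_x\psi$, and let $I=\{|u-p_x|\le n^{-0.4}\}$. Under $\Psi$, the variable $\bar\theta_x$ has a bounded density. By (4), the remaining part of the numerator is at most $C\ell_x(p_x)e^{-cn^{0.3}}\int\tilde\ell_x\psi$. By (3), the denominator is at least $\ell_x(p_x)e^{-Cn^{0.2}}\nu_{x,m}(I)\int\tilde\ell_x\psi$.

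Let $\mathcal E_n$ be the event that, for every $x$:

- the $x$th factor of $B_m$ never exceeds $e^{n^{0.1}}$; and
- the unattended success frequency at $x$ is within $n^{-0.4}/2$ of $p_x$ whenever $m_x>n$.

The inequalities of Ville and Hoeffding give the stated bound on $P(\mathcal E_n^c)$. On $\mathcal E_n$, (F3) gives $\nu_{x,m}(I)\ge cn^{-1/2}e^{-n^{0.1}}$ when $m_x\le n$, and (F2) gives $\nu_{x,m}(I)\ge1/2$ when $m_x>n$. The remaining contribution is thus at most $e^{-cn^{0.3}}$ for every $m$. Together with (a), this proves (b).

For (d), take $\eta\in(0,1)$. Let $\mathcal F_n$ be the event that, for all $x$ and $m\ge Rn$, we have $m_x\ge g(x)Rn/2$ and the unattended frequency at $x$ is within $\frac\eta2\sqrt{\log n/n}$ of $p_x$. Hoeffding's inequality gives $P(\mathcal F_n^c)\le Ce^{-cn}+Cn^{-cR\eta^2}$.

On $\mathcal F_n$, (F2) shows that $\nu_{x,m}$ gives mass at least $1/2$ to $\{|u-p_x|\le\eta\sqrt{\log n/n}\}$. On this interval, (3) and the assumed bound on $T_n$ give $\ell_x(u)\ge c\,\ell_x(p_x)n^{-C\eta}$. The $x$th factor of $L_1$ equals $\int\ell_x\Psi\big/\int\ell_x\,d\nu_{x,m}$, so (5) gives
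$$L_1(n,m)\le Cn^{-|X||Z|/2+k/2+1/4+C\eta}\le Cn^{-1/4+C\eta}.$$
The constant in the exponent does not depend on $\eta$ or $R$. Choose $\eta$ so that the exponent is negative, and then $R$ so that $P(\mathcal F_n^c)\le Cn^{-k}$. ∎

### A.3. The Cost of Being Lucky at Several Dates

**Lemma 2.** *Fix $\rho,\lambda\in(0,1)$. Let $1\le n_0<\dots<n_J\le2N$ satisfy $n_{j-1}/n_j\le\rho^2$. Let $\Lambda$ be the largest eigenvalue of the matrix with entries $\min(n_i,n_j)/\sqrt{n_in_j}$. Then $\Lambda\le(1+\rho)/(1-\rho)$ and*
$$E\Big[\exp\Big(\frac\lambda\Lambda\sum_{j=0}^J\frac{|T_{n_j}|^2}{2n_j}\Big);\ \text{all }n_j\text{ regular}\Big]\le C^{J+1},$$
*where $C$ does not depend on $J$ or the dates.*

*Proof.* The matrix entries are at most $\rho^{|i-j|}$, and the largest row sum bounds $\Lambda$.

Put $n_{-1}=0$, $l_j=n_j-n_{j-1}$ and $W_j=(T_{n_j}-T_{n_{j-1}})/\sqrt{l_j}$. The $W_j$ are independent, and $T_{n_i}/\sqrt{n_i}=\sum_{j\le i}\sqrt{l_j/n_i}\,W_j$. The coefficient matrix times its transpose is the matrix in the statement. Hence
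$$\sum_j|T_{n_j}|^2/n_j\le\Lambda\sum_j|W_j|^2.$$
Regularity and $l_j\ge(1-\rho^2)n_j$ give $|W_j|\le Kl_j^{0.1}$ for a constant $K$. It therefore suffices to bound $E[e^{\lambda|W|^2/2};|W|\le Kl^{0.1}]$ for $W=T_l/\sqrt l$ and $l\le2N$.

The increments of $T$ are bounded, with mean $\epsilon v$ and second-moment matrix equal to the identity plus $O(\epsilon)$. For a unit vector $e$ and $0\le s\le Kl^{0.1}$, using $\epsilon\sqrt l\le\sqrt2$,
$$\log E\exp(s\langle e,W\rangle)\le s\epsilon\sqrt l+\tfrac12s^2(1+C\epsilon)+Cs^3/\sqrt l\le\tfrac12s^2+Cs+C.$$
So $P(\langle e,W\rangle\ge s)\le C\exp(-s^2/2+Cs)$. Fix $\lambda'\in(\lambda,1)$. A sufficiently fine finite net of unit vectors gives $P(|W|\ge s)\le C\exp(-\lambda's^2/2)$ on the same range of $s$. Integrating this tail proves the claim. ∎

### A.4. Favorable Attended Tapes

Both lower bounds use the following construction. Choose $x^*,z^+,z^-$ with $h(x^*,z^+)>0>h(x^*,z^-)$. Let $\epsilon_0=p_0/(4\max|h|)$. Take an integer $a$ and any sequence $\epsilon_j\in[\epsilon,\epsilon_0]$. Define a law $Q$ for the attended tape as follows.

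- The first $2a$ entries, the *prefix*, alternate between $(x^*,z^+,1)$ and $(x^*,z^-,0)$.
- Later entries are independent. Entry $2a+j$ has covariates drawn from $g$ and success probabilities $p_x+\epsilon_jh(x,z)$.

The first $j$ entries after the prefix contribute to $n_{xz}$ and to $s_{xz}-p_xn_{xz}$. The $Q$-means of these contributions are $jg(x,z)$ and $g(x,z)h(x,z)\sum_{i\le j}\epsilon_i$. Call the deviations from these means *noise*.

Let $\mathcal A$ be the event that the prefix occurs and that, for both $J=1$ and $J=N$, every noise term is at most
$$K\sqrt j\,\big(1+\log(j/J)\big)^{1/4}$$
in absolute value for all $j\ge J$. Hoeffding's inequality on the blocks $2^iJ\le j<2^{i+1}J$ gives
$$Q(\mathcal A^c)\le C\sum_{i\ge0}\exp\big(-K^2\sqrt{1+i\log2}\big).$$
Given $\delta\in(0,1)$, fix $K$ so that $Q(\mathcal A)\ge1-\delta$. This choice does not depend on $a$, $\epsilon$ or $(\epsilon_j)$.

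Put $n_*=\lceil a^{1.9}\rceil$. If $a$ is large, then on $\mathcal A$, for $n\ge n_*$, the prefix and the noise each contribute at most $n^{0.55}$ to any of these sums.

**Lemma 3.** *For every large $a$, and then for all small $\epsilon$, the following hold on $\mathcal A$.*

(a) *$G_n\ge1$ for $n\le n_*$ and for $n\ge N^{1.2}$.*

(b) *$G_n\ge c\min(n,N)^{-k/2}$ for $n\ge n_*$, with $c$ independent of $a$.*

*Proof.* During the prefix, $G_n$ has the form
$$\frac{\int u^i\psi\ \int(1-u)^j\psi}{\int u^i(1-u)^j\psi}.$$
This is at least 1, because an increasing and a decreasing function of $u$ have nonpositive covariance.

Let $\Gamma_n=\sum_x\log[\max_\theta\ell_x(\theta)/\max_u\ell_x(u)]\ge0$. Suppose that $s_{xz}-p_xn_{xz}$ is at least $\Delta>0$ in cell $(x^*,z^+)$ and at most $-\Delta$ in cell $(x^*,z^-)$. Apply the Pinsker bound in (F1) to the first cell when $u\le p_{x^*}$, and to the second otherwise. This gives
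$$\Gamma_n\ge2\Delta^2/n.\tag{6}$$
In these two cells, both the prefix and the drift have the required signs.

For $2a\le n\le n_*$, the noise is $o(a)$, so we may take $\Delta=ap_0/2$. By (F1) and (6),
$$G_n\ge c(n+1)^{-|X||Z|}e^{ca^{0.1}},$$
which is at least 1 for large $a$.

For $n\ge n_*$, all cell counts are of order $n$ and all cell frequencies are within $p_0/2$ of $p_x$. So (F1) gives $G_n\ge cn^{-k/2}e^{\Gamma_n}$. Let $K'$ be a large constant, independent of $a$, and let $\epsilon$ be small enough that $N\ge4a$. For $n\le K'N$, (b) follows from $\Gamma_n\ge0$.

For $n\ge K'N$, the drift dominates the noise bound with $J=N$, so we may take $\Delta=c\epsilon n$. Then $G_n\ge cn^{-k/2}e^{cn/N}\ge cN^{-k/2}$, which completes (b). If $n\ge N^{1.2}$, then $n/N\ge n^{1/6}$, and the same bound gives $G_n\ge1$. ∎

### A.5. Proof of Proposition 1

The event of never lapsing is $D_0=\{G_n>\kappa\text{ for all }n\}$. It does not depend on $\omega$, and it is contained in $D$. It suffices to bound $P(D)$ above for $\omega=0$ and to bound $P(D_0)$ below. Note that $\log N\sim\log(1/d)$.

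*Upper bound.* Fix $r>1$ and $\lambda\in(0,1)$. Let $n_0=\lceil\log^{30}N\rceil$ and $n_j=\lceil rn_{j-1}\rceil$, and let $n_J$ be the last of these dates not exceeding $N$. Then
$$J=O(\log N),\qquad \sum_j\log n_j\sim\frac{\log^2N}{2\log r}.$$
By (2) and Lemma 1, outside an event of probability at most $CJe^{-\log^3N}$, every $n_j$ is regular and every $\mathcal E_{n_j}$ holds.

On $D$, for each $n$ there is an $m$ with $L_0(n,m)>\kappa$. Outside the exceptional event, Lemma 1(a) and (b) therefore give
$$\frac{|T_{n_j}|^2}{2n_j}\ge\frac{|S_{n_j}|^2}{2n_j}\ge\frac k2\log n_j-C\qquad\text{for all }j.\tag{7}$$
Apply Lemma 2 with $\rho=r^{-1/2}$, so that $1/\Lambda\ge\tanh(\frac14\log r)$. Markov's inequality yields
$$\limsup_{\epsilon\to0}\frac{\log P(D)}{\log^2N}\le-\frac{\lambda k\tanh(\frac14\log r)}{4\log r}.$$
The right side tends to $-k/16$ as $r\downarrow1$ and $\lambda\uparrow1$.

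*Lower bound.* Fix $\delta\in(0,1)$. In Section A.4 take
$$\epsilon_j=\max(\epsilon,\beta_j),\qquad \beta_j=\min\Big\{\epsilon_0,\ \frac{1+\delta}2\sqrt{\frac{k\log j}j}\Big\}.$$
Then $\sum_{i\le j}\beta_i\sim(1+\delta)\sqrt{kj\log j}$.

Work on $\mathcal A$, with $a$ a large constant, and let $n_*\le n\le N^{1.2}$. Since $\epsilon n\le n^{7/12}$ and $7/12<0.6$, the date $n$ is regular. The prefix contributes positively to $\langle v,T_n\rangle$, and the noise is $O(\sqrt n\log^{1/4}n)$. Hence
$$|S_n|\ge\langle v,T_n\rangle\ge(1+\delta/2)\sqrt{kn\log n}.$$
Lemma 1(a) gives $G_n\ge cn^{\delta k/2}\ge1$. Lemma 3(a) covers all other $n$. Since $\kappa<1$, we have $\mathcal A\subset D_0$.

Now compute the relative entropy $\mathrm{KL}(Q\|P)$. The prefix contributes $O(1)$. Entry $2a+j$ contributes nothing if $\beta_j\le\epsilon$, which is the case for $j>N\log^2N$. Otherwise it contributes at most $\beta_j^2/2+C\beta_j^3$, by the normalization of $h$. Summing,
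$$\mathrm{KL}(Q\|P)\le(1+\delta)^2\Big(\frac k{16}+o(1)\Big)\log^2N.$$
The data-processing inequality gives $Q(\mathcal A)\log(1/P(\mathcal A))\le\mathrm{KL}(Q\|P)+\log2$. Use $Q(\mathcal A)\ge1-\delta$, let $\epsilon\to0$, and then let $\delta\to0$. ∎

### A.6. Proof of Proposition 2

*Upper bound.* Consider the dates $n=N$ and $n=2N$. Outside an event of probability $o(N^{-k/2})$, both are regular, $\mathcal E_n$ and $\mathcal F_n$ hold at both, and $|T_n|^2\le(k+\frac12)n\log n$ at both. The last claim follows from Lemma 2 with $J=0$, $\Lambda=1$ and $\lambda$ close to 1.

Suppose that these conditions and $D$ hold. At each of the two dates there is an $m$ with $L_0(n,m)>\kappa$ or $L_1(n,m)>\kappa$. In the first case use Lemma 1(a) and (b), together with $B^*\ge1$. In the second, Lemma 1(d) gives $m<Rn$, and we use Lemma 1(c). Either way,
$$B^*e^{|T_n|^2/2n}\ge cN^{k/2}.$$

Define $Y=\min_{n\in\{N,2N\}}e^{|T_n|^2/2n}$ if both dates are regular, and $Y=0$ otherwise. We have shown that $B^*Y\ge cN^{k/2}$ on $D$, outside the exceptional event.

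For these two dates $\Lambda=1+2^{-1/2}$, and $\frac9{16}\Lambda<1$. Bounding the minimum by the geometric mean and applying Lemma 2 gives $EY^{9/8}\le C$.

Let $E$ be any event determined by the attended tape. Since $B^*$ is independent of that tape, the inequalities of Ville and Hölder give
$$P(D\cap E)\le CN^{-k/2}E[Y\mathbf 1_E]+o(N^{-k/2})\le CN^{-k/2}P(E)^{1/9}+o(N^{-k/2}).\tag{8}$$
The error term does not depend on the event. Taking the sure event proves the upper bound.

*Lower bound.* In Section A.4 take $\epsilon_j=\epsilon$ and $\delta=1/2$. Then $Q$ is the true law conditional on the prefix. For fixed $a$, $P(\mathcal A)$ is bounded below as $\epsilon\to0$. Fix an attended tape in $\mathcal A$. By Lemma 3(a), there are no lapses while $n\le n_*$.

*Step 1: a lapse requires $B_m$ to be small.* Let $n\ge n_*$ and $m\le n^{1/4}$. Because $\sum_zg(x,z)h(x,z)=0$, the pooled attended frequency at $x$ is within $n^{-0.4}$ of $p_x$. Let $\mu_{x,n}$ be the posterior proportional to $\ell_x(u)\psi(u)$. By (F1), it gives mass at most $Cne^{-c\sqrt n}$ to $\{|u-p_x|>n^{-1/4}\}$. Also,
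$$\tilde\ell_x(u)/\tilde\ell_x(p_x)\le e^{m|u-p_x|/p_0}.$$
Splitting the integral at $|u-p_x|=n^{-1/4}$ gives $\int\tilde\ell_x\,d\mu_{x,n}\le C\tilde\ell_x(p_x)$. By (1), $H(n,m)\ge cB_m$.

A lapse in state $(n,m)$ requires $\omega G_nH(n,m)\le\kappa$. By Lemma 3(b), it therefore requires
$$B_m\le C_1\min(n,N)^{k/2},\tag{9}$$
where $C_1\ge1$ does not depend on $a$.

*Step 2: a change of measure.* Define a law $\tilde Q$ for the unattended tape by first drawing a success probability for each $x$ independently from $\psi$, and then generating entries with these probabilities. Its density with respect to $P$ on the first $m$ entries is $B_m$.

Almost surely the drawn probabilities differ from $(p_x)$. By (F1) and the law of large numbers, $\liminf m^{-1}\log B_m>0$ almost surely under $\tilde Q$. So there is a $\gamma>0$ such that
$$\mathcal U=\{B_m\ge\gamma e^{\gamma m}\text{ for all }m\ge0\}$$
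has $\tilde Q(\mathcal U)\ge1/2$. Now fix $a$ so large that $\gamma e^{\gamma(n^{1/4}-1)}>C_1n^{k/2}$ for all $n\ge n_*$.

On $\mathcal U$, (9) shows that a lapse in a state with $m\le n^{1/4}$ can occur only if $m+1<n^{1/4}$. By induction, the agent never leaves the region $m\le n^{1/4}$. Every lapse therefore satisfies (9), and so $\gamma e^{\gamma m}\le C_1N^{k/2}$ at every lapse. It follows that the total number $M$ of lapses is finite, and that
$$B_M\le C_1N^{k/2}/p_0.$$

*Step 3: changing back.* Given the attended tape, the event $\{M=m\}$ depends only on the first $m$ unattended entries. Hence
$$P(D\mid\text{attended tape})=\sum_{m\ge0}E_{\tilde Q}\Big[\frac{\mathbf 1_{\{M=m\}}}{B_m}\Big]\ge\frac{p_0}{2C_1}N^{-k/2}.$$
Integrating over $\mathcal A$ gives $P(D)\ge cN^{-k/2}$. Since $N\asymp1/d$, both bounds are proved. The comparison with the sophisticated agent follows from Proposition 1. ∎

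### A.7. Proof of Proposition 3

The probability that $N$ is irregular or that $\mathcal E_N$ fails is at most $Ce^{-N^{0.1}}$. By Propositions 1 and 2, this is $o(P(D))$ for every $\omega$. We may therefore assume that $N$ is regular and that $\mathcal E_N$ holds.

Part 1 is then the second inequality in (7), applied at date $N$. Part 2 follows by dividing (8) by the lower bound in Proposition 2.

For part 3, note that $E|S_N|^2\le CN$. By Chebyshev's inequality and part 2, there is a constant $K_1$ such that $|S_N|\le K_1\sqrt N$ with conditional probability at least $1-\delta/2$ for small $\epsilon$. On this event, Lemma 1(a) gives $G_N\le K_2d^{k/2}$ for a constant $K_2$.

Lemma 1(b) now gives $L_0(N,M_N)<\kappa$ for small $\epsilon$. The agent attends in state $(N,M_N)$, so $L_1(N,M_N)>\kappa$. By (1),
$$H(N,M_N)>\kappa\, d^{-k/2}/K_2.$$

Finally, regularity and (F2) show that $\mu_{x,N}$ gives mass at least $1/2$ to $[p_0/2,1-p_0/2]$. Since $\int\tilde\ell_x\psi\le1$, this implies $H(N,m)\le2^{|X|}(2/p_0)^m$. Thus $M_N\ge c\log(1/d)$ for small $\epsilon$. A sufficiently large $K$ gives all four inequalities. ∎

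## References

Aurzada, F., and T. Kramm (2012). "First Exit of Brownian Motion from a One-Sided Moving Boundary." arXiv:1203.4691.

Ba, C. (2021). "Robust Model Misspecification and Paradigm Shifts." arXiv:2106.12727.

Banihashem, K., M. Hajiaghayi, S. Shin, and A. Slivkins (2023). "Bandit Social Learning: Exploration under Myopic Behavior." arXiv:2302.07425.

Denrell, J., and J. G. March (2001). "Adaptation as Information Restriction: The Hot Stove Effect." *Organization Science*, 12, 523–538.

Gagnon-Bartsch, T., M. Rabin, and J. Schwartzstein (2018). "Channeled Attention and Stable Errors." Harvard Business School Working Paper 18-108.

Lindley, D. V. (1957). "A Statistical Paradox." *Biometrika*, 44, 187–192.

Novikov, A. A. (1981). "A Martingale Approach to First Passage Problems and a New Condition for Wald's Identity." In *Stochastic Differential Systems*, Lecture Notes in Control and Information Sciences 36, Springer, 146–156.

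Pawel, S., and L. Held (2026). "Bayes Factor Group Sequential Designs." arXiv:2601.02851.

Robbins, H. (1970). "Statistical Methods Related to the Law of the Iterated Logarithm." *Annals of Mathematical Statistics*, 41, 1397–1409.

Schönbrodt, F. D., E.-J. Wagenmakers, M. Zehetleitner, and M. Perugini (2017). "Sequential Hypothesis Testing with Bayes Factors: Efficiently Testing Mean Differences." *Psychological Methods*, 22, 322–339.

Schwartzstein, J. (2014). "Selective Attention and Learning." *Journal of the European Economic Association*, 12, 1423–1452.

Schwarz, G. (1978). "Estimating the Dimension of a Model." *Annals of Statistics*, 6, 461–464.

Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.
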